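# Edit Distance to Controllability of Unweighted Undirected Networks: Bounds and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-norm distance to controllability (ZNDC) counts the entries of the system matrices that must be retuned to make a system controllable. Its theory relies on generic real values, which are unavailable when a link can only be present or absent. We show that little is lost without them. Consider an unweighted undirected network with $n$ nodes and fixed leaders, in which any link may be added or removed. Under adjacency dynamics, or Laplacian dynamics with at least two leaders, $r_c+o(n)$ such edits achieve controllability, where $r_c$ is the ZNDC. Every such network is therefore within $(1+o(1))n$ edits of a controllable one, and the constant $1$ is optimal. For Laplacian dynamics with one leader, we need either $O(\Delta\log^2n)$ further edits or $o(n)$ new input links, where $\Delta\ge1$ bounds the average degree. It also follows that every graph is within $(1+o(1))n$ edits of a graph with simple spectrum. Finally, we give a randomized polynomial-time algorithm whose approximation ratio is polylogarithmic when the average degree is bounded.

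**Keywords:** Network controllability, sparse perturbations, topology design, multi-agent systems, random matrices

## I. Introduction

Whether a network of agents can be steered from a few leaders depends delicately on its topology [1]. When all links have the same weight, symmetries often destroy controllability [2], and even asymmetric graphs can be uncontrollable [3]. A designer then wants to know how much of the network has to change.

Zhang, Xia, Zhan and Sun [4] formalized this question as the zero-norm distance to controllability (ZNDC). This is the least number $r_c$ of entries of $(A,B)$ whose perturbation yields a controllable pair. They proved that $r_c$ is NP-hard to compute, is at most $n-\operatorname{rank}B$, and is at least the number of extra dedicated inputs needed, a quantity studied in [5]. Related work treats link insertion in structured systems [6] and weight adjustment in consensus networks [7]. All of these approaches rest on genericity: once suitable positions are found, almost all real values in those positions work.

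In a communication or sensing network, however, the designer may only be able to switch links on or off. Each position then admits one new value, and this value may create new uncontrollable modes. For unweighted graphs, there are growth rules that preserve controllability [8] and results on uniformly random graphs. Such graphs have simple adjacency and Laplacian spectra with high probability [9], [10], and are controllable under adjacency dynamics [11]. These results do not say how far a *given* graph is from controllability. For an arbitrary graph, the only earlier bound we know comes from replacing it by a path, which can take order $n^2$ edits.

In this paper, we study the least number $d_c$ of link additions and removals that make an unweighted undirected network controllable. The main contributions are as follows.

- **Comparison with ZNDC:** For adjacency dynamics, or Laplacian dynamics with at least two leaders, $r_c/4\le d_c\le r_c+o(n)$ on every graph. For Laplacian dynamics with one leader, the upper bound needs an extra term $O(\Delta\log^2n)$ or $o(n)$ new input links, where $\Delta\ge1$ bounds the average degree.
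- **Sharp worst case:** Subject to the same qualification, $(1+o(1))n$ edits always suffice. The same number gives any graph a simple adjacency spectrum, or a simple Laplacian spectrum. The constant $1$ cannot be lowered.
- **Algorithm:** For both dynamics and any nonempty leader set, a randomized polynomial-time algorithm achieves controllability with high probability using $O(\Delta d_c\log^2n+\Delta^2\log^4n)$ edits in expectation.

The proof adds auxiliary leaders and then trades them for links, at one link per leader until only $o(n)$ remain. The last ones are removed by randomizing a small subnetwork. For that step we adapt the greedy inverse Littlewood–Offord argument of [12], the neighbor reshuffling of [10], and the decoupling of [13]. The new difficulty is that the random part is coupled to an arbitrary and much larger deterministic network.

Section II formulates the problem. Sections III and IV develop the two steps above. Section V proves the bounds, Section VI gives the algorithm, and Section VII presents examples. Section VIII concludes.

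*Notations:* $e_i$ is the $i$th unit vector, and $v_S$ is the restriction of $v$ to $S$. $A[S]$ is the principal submatrix on $S$. Vectors are extended by zeros when needed. *Fair bits* are independent and uniform on $\{0,1\}$. Unmarked logarithms are natural, implied constants are absolute, and $n$ is assumed sufficiently large.

## II. Problem Formulation

Let $\mathcal G$ be a simple undirected graph on a set $V$ of $n$ nodes, with a nonempty leader set $L$. Consider
$$\dot x(t)=Ax(t)+Bu(t),\qquad A=\operatorname{Adj}(\mathcal G)-\alpha\operatorname{Deg}(\mathcal G),\qquad B=I(:,L).$$
Here $\alpha=0$ gives adjacency dynamics and $\alpha=1$ gives Laplacian dynamics. Let $\Delta$ be the larger of $1$ and the average degree.

A *flip* of a pair $\{i,j\}$ adds that link if it is absent ($\sigma_{ij}=1$) and removes it otherwise ($\sigma_{ij}=-1$). It acts by
$$A\mapsto A+\sigma_{ij}\big(e_ie_j^\top+e_je_i^\top-\alpha e_ie_i^\top-\alpha e_je_j^\top\big).\tag{1}$$
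The *edit distance to controllability* $d_c$ is the least number of flips that make $(A,B)$ controllable. It is finite, since a path is controllable from an end node.

By the PBH test, the system is controllable if and only if no eigenvector of $A$ vanishes on $L$. Let $\kappa$ be the least number of extra leaders needed for controllability. An eigenvector that vanishes on $L$ and on all perturbed rows remains an uncontrollable left eigenvector. A flip touches two rows and at most four entries. Hence
$$\kappa\le r_c\le4d_c,\qquad\kappa\le2d_c.\tag{2}$$
The first inequality is from [4, Theorem 3]. Our goal is to bound $d_c$ from above in terms of $\kappa$.

The auxiliary results in Sections III and IV use a more general setting. There, $|V|\le n$, the matrix $A$ is *any* real symmetric matrix on which flips act by (1), and $Z$ is any subspace of $\mathbb R^V$. In the main application, $Z=\{v:v_L=0\}$. We call $(\lambda I-A)v$ the *residual* of $v$ at $\lambda\in\mathbb R$, and we often use the identity
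$$w^\top(\lambda I-A)v=v^\top(\lambda I-A)w.\tag{3}$$

**Definition 1.** A set $S\subseteq V$ is a *control set* if no eigenvector in $Z$ vanishes on $S$. For $Q\subseteq U\subseteq V$, the *defect* is
$$\operatorname{def}(U,Q)=\max_\lambda\dim\{v\in Z:\ v_U=0,\ (\lambda I-A)v\text{ is supported on }Q\}.$$

Flips inside a set do not change the residual of a vector that vanishes on that set. So flips inside $S$ keep $S$ a control set, and flips inside $U$ preserve $\operatorname{def}(U,Q)$.

The condition $\operatorname{def}(U,Q)=0$ says exactly that $U\setminus Q$ is a control set for $A[V\setminus Q]$ and the subspace $\{v\in Z:v_Q=0\}$. It implies that $U$ is a control set for $A$.

## III. Trading Leaders for Links

A flip intended to replace an auxiliary leader can fail by creating a new uncontrollable mode. We first show that a large control set has too many pairs for all of them to fail.

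**Lemma 1.** Let $S$ be a control set of size $s$ with $s\log_2s>16n$. Then, after one suitable flip inside $S$, the set $S\setminus\{j\}$ is a control set for some $j\in S$.

**Proof.** Suppose not, and order $S$. For each pair $j<i$ in $S$, the flipped matrix has an eigenvector $v$ with $v_S=e_j$. By (1), with $\sigma=\sigma_{ij}$,
$$(\lambda I-A)v=\sigma(e_i-\alpha e_j).\tag{4}$$
Attach one such $v$ to the arc $j\to i$, and give the arc the color $(\lambda,\sigma)$.

For two arcs $j\to i$ and $j'\to i'$ of one color, (3) shows that $i=j'$ if and only if $i'=j$. The ordering excludes both. Thus no node is both a head and a tail within one color.

We now use Hansel's argument [14]. Let $m_i$ be the number of colors at node $i$. For each color independently, delete either all its heads or all its tails, with equal probability. At most one node survives, so $\sum_i2^{-m_i}\le1$. Convexity gives $\sum_im_i\ge s\log_2s$.

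Choose a spanning forest in each color. These forests have at least $\frac12s\log_2s$ arcs in total. The vectors attached to one forest are linearly independent, because the linear map $v\mapsto(v_S,(\lambda I-A)v+\sigma\alpha v_S)$ sends them to its incidence vectors $(e_j,\sigma e_i)$.

By averaging, some partition $S=S_1\cup S_2$ has at least a quarter of the forest arcs going from $S_1$ to $S_2$. Let $D_1$ be the diagonal indicator matrix of $S_1$. By (4), the vector attached to such an arc is an eigenvector of $(A-\sigma\alpha D_1)[V\setminus S_2]$ with eigenvalue $\lambda$. So there are at most $n$ such arcs for each sign $\sigma$. This gives $\frac18s\log_2s\le2n$, a contradiction. ∎

For smaller control sets, we spend several flips on each leader.

**Lemma 2.** There is a constant $N_0$ with the following property. Let $S$ be a control set of size $s$, where $n^{3/5}\le s\le n/N_0$. Then, after at most $(n/s)^{2/3}$ flips inside $S$, the set $S\setminus\{j\}$ is a control set for some $j\in S$.

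**Proof.** Put $N=n/s$ and $t=N^{2/3}$. Let $P_\lambda\subseteq\mathbb R^S$ be the image under $\lambda I-A$ of the $\lambda$-eigenspace of $A[V\setminus S]$. Then $\sum_\lambda\dim P_\lambda\le n$.

Put $c_\lambda=s-\dim P_\lambda$. Choose $C_\lambda\subseteq S$ of size $c_\lambda$ that supports no nonzero vector of $P_\lambda$. For all but at most $n$ values of $\lambda$, we have $C_\lambda=S$. By Hoeffding's inequality, some partition $S=S_1\cup S_2$ satisfies $|S_1|\ge s/3$ and
$$|C_\lambda\cap S_2|\ge c_\lambda/3\quad\text{whenever }c_\lambda\ge\log^2n.$$

For $j\in S_1$ and $Y\subseteq S_2$ with $|Y|\le t$, consider flipping all pairs $\{i,j\}$ with $i\in Y$. Say that $Y$ *fails at* $\lambda$ if some $v$ satisfies
$$v_S=e_j,\qquad(\lambda I-A)v=\sum_{i\in Y}\sigma_{ij}e_i-\alpha he_j,\qquad h=\sum_{i\in Y}\sigma_{ij}.$$
It suffices to find $j$ and $Y$ that fail nowhere. Let $\Lambda_j$ be the set of $\lambda$ at which some such $Y$ fails. We need three facts.

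1. We have $\sum_j|\Lambda_j|\le(2t+1)n$. Indeed, for fixed $h$, vectors $v$ belonging to distinct pairs $(j,\lambda)$ are independent eigenvectors of $(A-\alpha hD_1)[V\setminus S_2]$, with $D_1$ as above.
2. If $\lambda\in\Lambda_j$, then $e_j\perp P_\lambda$ by (3). So each $\lambda$ lies in at most $c_\lambda$ of the sets $\Lambda_j$.
3. For fixed $j$ and $\lambda$, two failing sets that agree outside $C_\lambda$ are equal. The difference of their residuals lies in $P_\lambda$. Its $j$th entry is zero by Fact 2, so it is supported on $C_\lambda$ and vanishes.

Call $\lambda$ *heavy* if $c_\lambda<s/\sqrt N$. A heavy value has $\dim P_\lambda\ge s/2$, so there are at most $2N$ of them. By Fact 2, heavy values occur at most $2s\sqrt N$ times in the sets $\Lambda_j$. Values with $c_\lambda<\log^2n$ are heavy and occur at most $2N\log^2n=o(s)$ times.

Markov's inequality now gives $j\in S_1$ for which $|\Lambda_j|\le30tN$, at most $20\sqrt N$ members of $\Lambda_j$ are heavy, and all members satisfy $c_\lambda\ge\log^2n$. Indeed, these conditions exclude at most $s/10+s/10+o(s)$ nodes.

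Let $m=\lceil2\log_2N\rceil$. For each heavy $\lambda\in\Lambda_j$, mark $m$ nodes of $C_\lambda\cap S_2$. Independently, put each marked node in $Y$ with probability $1/2$, and each other node of $S_2$ with probability $p=3m\sqrt N/s\le1/2$.

By Fact 3, the probability that $|Y|\le t$ and $Y$ fails at a given $\lambda\in\Lambda_j$ is at most $2^{-m}$ if $\lambda$ is heavy. Otherwise it is at most $(1-p)^{s/(3\sqrt N)}\le e^{-m}$. Both bounds are at most $N^{-2}$. Also $\mathbb E|Y|\le13m\sqrt N$. Hence $Y$ is too large or fails somewhere with probability at most
$$13mN^{-1/6}+30N^{-1/3},$$
which is less than $1$ when $N_0$ is large. ∎

The next lemma sets aside some nodes for later use.

**Lemma 3.** Let $|V|=n$, let $S$ be a control set, and fix two nodes $\ell,\ell'$. There are sets $Q\subseteq U$ with $\ell,\ell'\notin Q$, $|Q|=\lceil n^{1/3}\rceil$, $|U|\le|S|+O(n^{2/3})$, and $\operatorname{def}(U,Q)=0$.

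**Proof.** Let $q=\lceil n^{1/3}\rceil$. Take disjoint sets $Q_1,\dots,Q_q$ of size $q$ avoiding $\ell,\ell'$, and let $T$ be their union. Let $X_{\lambda,a}$ consist of the $v\in Z$ that vanish on $S\cup T$ and whose residual at $\lambda$ is supported on $Q_a$.

For fixed $\lambda$, these subspaces are independent. Indeed, if $\sum_av^a=0$ with $v^a\in X_{\lambda,a}$, then each residual vanishes because the supports are disjoint. Since $S$ is a control set, each $v^a$ is zero.

All these spaces lie in the corresponding eigenspaces of $A[V\setminus T]$. So some $a$ satisfies $\sum_\lambda\dim X_{\lambda,a}\le n/q$. For each $\lambda$, choose $\dim X_{\lambda,a}$ coordinates that determine the vectors of $X_{\lambda,a}$. Add them to $S\cup T$ to form $U$, and put $Q=Q_a$. ∎

## IV. Random Flips in Place of Generic Weights

For $J\subseteq U$ and $0<p\le1/2$, a *$(U,J,p)$-randomization* flips the pairs inside $U$ independently. Pairs meeting $J$ are flipped with probability $1/2$, and the others with prescribed probabilities in $[p,1/2]$. Eigenvectors and residuals in this section refer to the matrix after the flips.

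We use the following standard observation [15]. Let $\xi\in\mathbb R^m$ have independent coordinates, none of which takes any value with probability above $\theta$. For a fixed subspace $X$,
$$\mathbb P(\xi\in X)\le\theta^{\,m-\dim X}.\tag{5}$$
This holds because, on $X$, some $\dim X$ coordinates determine the others.

### A. Multiplicities and random equations

**Lemma 4.** Flip the pairs inside $U$ independently, with probabilities in $[p,1/2]$. With probability at least $1-n^{-20}$, the restriction of every eigenspace to $U$ has dimension less than $k=\lceil30p^{-1}\log n\rceil$.

**Proof.** Otherwise there are a set $R\subseteq U$ of size $k$ and eigenvectors $v^i$, $i\in R$, with a common eigenvalue $\lambda$ and $v^i_R=e_i$. Fix $R$ and condition on all flips not inside $R$. Write $A=A_0+Y$, where $Y$ is the contribution of the flips inside $R$. Then
$$(\lambda I-A_0)v^i=Ye_i.$$
If two outcomes $Y,Y'$ admit such vectors at the same $\lambda$, then (3) gives $Y_{ji}=Y'_{ij}$, so $Y=Y'$.

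Fix $i\in R$. The number $\lambda$ is an eigenvalue of $(A_0+Y_{ii}e_ie_i^\top)[(V\setminus R)\cup\{i\}]$, and $Y_{ii}$ has at most $2k$ possible values. So at most $2kn$ outcomes $Y$ are bad. The total probability is at most $n^k\cdot2kn\,(1-p)^{k(k-1)/2}\le n^{-20}$. ∎

The next lemma lets us treat all real $\lambda$ at once.

**Lemma 5.** Consider homogeneous linear equations in a vector $v$ from a space of dimension at most $n$, with coefficients affine in $\lambda$. Some equations are fixed, and their solution space has dimension at most $k$ for every real $\lambda$. The remaining $m\le n$ equations are random and independent.

Call $(\lambda,v)$ *unlikely* if each random equation holds at it with probability at most $\pi$, where $0<\pi<1$. The whole system has an unlikely solution with probability at most $(n+1)^{2k+1}\pi^{m-2k}$.

**Proof.** The *normal rank* of a system is its maximum rank over $\lambda$. Suppose $(\lambda,v)$ is an unlikely solution. Choose a set $R$ of at most $2k$ random equations that, together with the fixed ones, attain both the normal rank of the whole system and its rank at $\lambda$.

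This subsystem drops below its normal rank at no more than $n$ values. At each of these values, select one unlikely solution of the subsystem, if there is one. Select one more from all other values together, if there is one. These at most $n+1$ candidates can be selected using only the subsystem.

One candidate solves the whole system. Indeed, the two solution spaces coincide at $\lambda$ and at every value where the subsystem has normal rank.

For fixed $R$, condition on its equations. Each candidate satisfies the remaining equations with probability at most $\pi^{m-2k}$. There are at most $(n+1)^{2k}$ choices of $R$. ∎

### B. Vectors with sparse residuals

**Definition 2.** A vector $v$ is *flat* on $U$ if $v_U=0$ when $\alpha=0$, or if $v_U$ is constant when $\alpha=1$. It is *spread* on $J$ if, for fair bits $\xi_j$,
$$\mathbb P\Big(\sum_{j\in J}\xi_j(v_j-\beta)=c\Big)\le n^{-20}\quad\text{for all }\beta,c\in\mathbb R.$$

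A vector spread on $J$ is nonconstant on $J$ and is spread on every superset of $J$. Put $\tau=\lceil20\log_2n\rceil+7$.

**Lemma 6.** There is a constant $C_0\ge1$ with the following property. Suppose $\operatorname{def}(U,J)\le2$ and $|J|\ge C_0p^{-1}\log^2n$, and apply a $(U,J,p)$-randomization. With probability at least $1-2n^{-20}$, the following holds for all $\lambda$ and all $T$ with $|T|\le\tau$: every $v\in Z$ whose residual is supported on $T$ is flat on $U$ or spread on $J\setminus T$.

**Proof.** Steps 1 and 2 adapt the argument of [12] to differences of real coordinates.

*Step 1: Random sums.* For a list $\mathbf a=(a_1,\dots,a_w)$, let $\mu$ be the law of $\sum_t\eta_t(\xi_t-\xi_t')a_t$, where all $\eta_t,\xi_t,\xi_t'$ are fair bits. Each coefficient is $0$ with probability $3/4$, and is $1$ or $-1$ with probability $1/8$ each. Define
$$\pi(\mathbf a)=\mu(0),\qquad H(\mathbf a)=\{z:\mu(z)\ge(1-2^{-9})\mu(0)\}.$$
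Let $\nu_\eta$ be the law of $\sum_t\eta_t\xi_ta_t$ given $\eta$. Then
$$\mu(0)=\mathbb E\|\nu_\eta\|_2^2,\qquad2(\mu(0)-\mu(z))=\mathbb E\|\nu_\eta-\nu_\eta(\cdot+z)\|_2^2.$$
Thus $\sqrt{\mu(0)-\mu(z)}$ is subadditive in $z$. Every sum of $16$ elements of $H(\mathbf a)$ therefore has mass at least $\mu(0)/2$. There are at least $16(|H(\mathbf a)|-1)$ distinct such sums, so $16(|H(\mathbf a)|-1)\le2/\pi(\mathbf a)$. If some $a_t\ne0$, then $\pi(\mathbf a)\le3/4$, and hence
$$|H(\mathbf a)|\,\pi(\mathbf a)\le7/8.\tag{6}$$

*Step 2: Structure of a counterexample.* Suppose $(\lambda,T,v)$ violates the conclusion. Start with the empty list $\mathbf a$. While $\pi(\mathbf a)>n^{-20}$ and two unused nodes $j,j'\in J\setminus T$ satisfy $v_j-v_{j'}\notin H(\mathbf a)$, append this difference and mark both nodes as used.

Appending $z$ replaces $\pi(\mathbf a)$ by $\frac34\mu(0)+\frac14\mu(z)$. So each step multiplies it by at most $1-2^{-11}$, and there are $O(\log n)$ steps. Run the procedure again on the unused nodes to obtain a second list $\mathbf a'$. Let $W_0$ be the set of all nodes used.

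Condition on $\xi_j+\xi_{j'}$ for each chosen pair. The indicators of these sums being $1$ play the role of $\eta$. The Cauchy–Schwarz inequality then gives, for all $\beta,c$,
$$\mathbb P\Big(\sum_{j\in W_0}\xi_j(v_j-\beta)=c\Big)\le\sqrt{\pi(\mathbf a)\pi(\mathbf a')}.\tag{7}$$
Rename the lists so that $\pi(\mathbf a)\ge\pi(\mathbf a')$. Since $v$ is not spread on $J\setminus T$, we have $\pi(\mathbf a)>n^{-20}$. The run that produced $\mathbf a$ thus stopped for lack of a pair. So all differences between unused nodes of $J\setminus T$ lie in $H=H(\mathbf a)$. Fix an unused node $i_0\in J\setminus T$.

- If $\mathbf a$ is nonempty, its first entry is nonzero. Put $\pi=\pi(\mathbf a)$ and $W=T\cup W_0\cup\{i_0\}$.
- If $\mathbf a$ is empty, then $H=\{0\}$. Since $v$ is not flat, some $j_0\in U$ has $v_{j_0}\ne\alpha v_{i_0}$. Put $\pi=1/2$ and $W=T\cup W_0\cup\{i_0,j_0\}$.

In both cases, $|W|=O(\log n)$, $\pi>n^{-20}$, and $|H|\pi\le7/8$. For every $i\in J\setminus W$ and every $c$,
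$$\mathbb P\Big(\sum_{j\in W\cap U}\xi_j(v_j-\alpha v_i)=c\Big)\le\pi.\tag{8}$$

*Step 3: Counting.* Record $W$, $i_0$, the pairs $(j_t,j_t')$ defining $\mathbf a$, and the set of vectors in $\{0,\pm1,\pm2\}^w$ orthogonal to $\mathbf a$. The last set is determined by a basis chosen from it, so it has at most $5^{w^2}$ possibilities. There are therefore $\exp(O(\log^2n))$ records.

A record determines which signed sums of $\mathbf a$ coincide. It thus determines $\pi$ and a representative $\epsilon\in\{0,\pm1\}^w$ of each element of $H$. Each of the $m=|J\setminus W|$ nodes $i\in J\setminus W$ satisfies one of the $|H|$ relations
$$v_i=v_{i_0}+\sum_t\epsilon_t(v_{j_t}-v_{j_t'}).$$
So $v$ lies in one of $|H|^m$ subspaces $X\subseteq Z$ determined by the record. On each of them, $v_W=0$ implies $v_J=0$.

*Step 4: Probability.* Condition on the flips meeting $J$, and apply Lemma 4 to $A[V\setminus J]$ and the set $U\setminus J$. Since the defect is at most $2$, with probability at least $1-n^{-20}$ we have
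$$\dim\{v\in Z:v_J=0,\ (\lambda I-A)v\text{ is supported on }J\}\le k+2\quad\text{for all }\lambda.\tag{9}$$

Now fix a record and a subspace $X$. Condition instead on all links except those between $J\setminus W$ and $W\cap U$. Consider the equations $((\lambda I-A)v)_i=0$ for $i\notin W$, with $v\in X$. Those with $i\notin J$ are fixed. Those with $i\in J$ are independent, and (8) makes our counterexample an unlikely solution.

If (9) holds for some outcome of the remaining links, the fixed equations have a solution space of dimension at most $k'=k+2+2|W|$. To see this, impose $v_W=0$ and the equations indexed by $W$, and apply (9).

Since $k'=O(p^{-1}\log n)$, Lemma 5 bounds the probability that (9) holds and a counterexample exists by
$$\sum_{\text{records}}|H|^m(n+1)^{2k'+1}\pi^{m-2k'}\le\exp\big(O(p^{-1}\log^2n)\big)(7/8)^{|J|}.$$
This is at most $n^{-20}$ when $C_0$ is large. ∎

### C. Eigenvectors after randomization

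**Proposition 1.** Suppose $\operatorname{def}(U,Q)=0$ and $|Q|\ge3C_0p^{-1}\log^2n$. Let $\ell,\ell'$ be distinct nodes of $U\setminus Q$. Let $f_0$ be a possibly zero vector supported on $\{\ell,\ell'\}$, with $Z\perp f_0$. Apply a $(U,Q,p)$-randomization, and put
$$K_\lambda=\{v\in Z:(\lambda I-A)v\in\mathbb Rf_0\}.$$
Each of the following holds with probability $1-O(n^{-7})$, where flat means flat on $U$.

(a) For any one prescribed $\lambda$, all vectors of $K_\lambda$ are flat.

(b) For all $\lambda$, every nonflat vector of $K_\lambda$ spans $K_\lambda$ and is spread on $Q$.

(c) Every eigenvector in $Z$ is flat, provided that $f_0=e_\ell-e_{\ell'}$, or that $\alpha=0$ and $f_0=e_\ell$.

**Proof.** *Reshuffling.* For distinct $i,i'\in U$, let $f=e_i-e_{i'}$. Let $J_f$ consist of the nodes of $Q\setminus\{i,i'\}$ adjacent to exactly one of $i,i'$. For $j\in J_f$, let $\xi_j$ indicate adjacency to $i$. Let $\mathcal F_f$ record $J_f$ and all links other than those between $J_f$ and $\{i,i'\}$. Given $\mathcal F_f$, the $\xi_j$ are fair bits, and (1) yields
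$$A=A_0+fy^\top+yf^\top,\qquad y=\sum_{j\in J_f}\xi_j\Big(e_j-\frac\alpha2(e_i+e_{i'})\Big),\tag{10}$$
where $A_0$ is determined by $\mathcal F_f$.

Let $\mathcal E_f$ be the event that $|J_f|\ge|Q|/3$ and that the following holds whenever $i,i'\in T$ and $|T|\le\tau$: every nonflat $v\in Z\cap f^\perp$ with a residual supported on $T$ is spread on $J_f\setminus T$. By (10), this event is determined by $\mathcal F_f$.

We claim that $\mathbb P(\mathcal E_f)=1-O(n^{-20})$. The size condition follows from Hoeffding's inequality. Lemma 6 for $(U,Q)$ shows that such a $v$ is nonconstant on $Q\setminus T$, hence not flat on $U'=U\setminus\{i,i'\}$. Condition on the links at $i$ and $i'$. The remaining flips form a $(U',J_f,p)$-randomization, and $\operatorname{def}(U',J_f)\le2$. A second application of Lemma 6 proves the claim.

*Decoupling.* Let $i,i'\in Q$. Fix $\mathcal F_f$ satisfying $\mathcal E_f$, and fix $\lambda$. We show that
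$$\mathbb P\big(f^\top v\ne0\text{ for some }v\in K_\lambda\mid\mathcal F_f\big)\le2n^{-10}.\tag{11}$$
Choose $T_0\subseteq J_f$ of size $\tau-4$. Obtain $\xi'$ from $\xi$ by resampling the bits on $T_0$, and define $y'$ accordingly. By Cauchy–Schwarz, the square of the probability in (11) is at most the probability that the event occurs for both $\xi$ and $\xi'$.

Suppose it does, and put $M=\lambda I-A_0$. There are $v,v'\in Z$ with $f^\top v=f^\top v'=1$ such that, modulo $\mathbb Rf_0$,
$$Mv=y+(y^\top v)f,\qquad Mv'=y'+(y'^\top v')f.$$
The symmetry of $M$ gives $(y-y')^\top(v+v')=0$. The vector $v-v'$ shows that the system
$$z\in Z\cap f^\perp,\qquad Mz=y-y'+cf\pmod{\mathbb Rf_0}$$
has a solution $(z,c)$. This system involves only the bits on $T_0$, so we may choose a solution depending only on those bits. Pairing it with $v$ and $v'$ gives
$$y^\top z=(y-y')^\top v+c,\qquad y'^\top z=(y-y')^\top v'+c.$$
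Adding these equations, we obtain
$$(y+y')^\top z=2c.\tag{12}$$

The residual of $z$ is supported on $T_0\cup\{i,i',\ell,\ell'\}$. If $z$ is nonflat, it is spread on $J_f\setminus T_0$. Equation (12) is linear in the bits on that set, with coefficients $2(z_j-\alpha z_i)$. So it holds with probability at most $n^{-20}$.

The flat vectors $z\in Z$ with $Mz$ supported on $Q\cup\{\ell,\ell'\}$ form a space of dimension at most $3$. Indeed, one condition gives $z_U=0$, two more make $Mz$ vanish at $\ell,\ell'$, and $\operatorname{def}(U,Q)=0$. So if $z$ is flat, then $(\xi-\xi')_{T_0}=(Mz)_{T_0}$ lies in a fixed space of dimension at most $3$. By (5), this has probability at most $2^{3-|T_0|}\le n^{-20}$. This proves (11).

*Parts (a) and (b).* By Lemma 6, we may assume that every nonflat $v\in K_\lambda$ is spread on $Q$. Then $f^\top v\ne0$ for some pair $i,i'\in Q$. Summing (11) over these pairs proves (a).

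If also $\dim K_\lambda\ge2$, then $K_\lambda\cap f^\perp\ne0$. By (10), $\lambda$ is then an eigenvalue of the orthogonal compression of $A_0$ to $\{f,f_0\}^\perp$. These at most $n$ values are determined by $\mathcal F_f$. Summing (11) over them and over the pairs proves (b).

*Part (c).* Use (10) with $f=f_0$. If $\alpha=0$ and $f_0=e_\ell$, the same formula holds with $J_f=Q$ and $\xi_j$ the indicator of the link $\{\ell,j\}$. Since $Z\perp f_0$, the spaces $K_\lambda$ do not depend on $\xi$, and at most $n$ of them are nonzero.

By (b), together with $\mathcal E_{f_0}$ when $f_0=e_\ell-e_{\ell'}$, we may assume that any nonflat eigenvector in $Z$ spans its $K_\lambda$ and is spread on $J_f$. For each such line, fix a spanning vector $v$ and write $(\lambda I-A_0)v=cf_0$. Then $v$ is an eigenvector of $A$ only if $y^\top v=c$. This has probability at most $n^{-20}$, and a union bound finishes the proof. ∎

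## V. Upper and Lower Bounds

We return to the graph model of Section II. Proposition 1(c) needs two leaders under Laplacian dynamics. The following lemma replaces the second leader by a small attached graph. Put $g=\lceil6C_0\log^2n\rceil+2$.

**Lemma 7.** Let $\alpha=1$, and let $\mathcal G^*$ be a graph with at most $n$ nodes that is controllable from two adjacent leaders $\ell,\ell'$. Let $\Gamma$ be a uniformly random graph on $g$ new nodes. With probability $1-O(n^{-5})$, linking $\ell'$ to a suitable node $\rho$ of $\Gamma$ gives a graph controllable from $\ell$ alone.

**Proof.** Proposition 1 applies to $\Gamma$, with $U$ its whole node set, $Q$ the complement of any two nodes, and $p=1/2$. Apply part (c) to every pair, with $Z=f_0^\perp$. We find that every eigenvector of $\Gamma$ with two equal entries is constant.

Hence $\Gamma$ is connected, its spectrum is simple, and each of its $g-1$ nonconstant eigenvectors has at most one zero entry. (The last two properties also follow from [10].) So there is a node $\rho$ at which no eigenvector vanishes.

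Next consider nonzero vectors $v$ on $\mathcal G^*$ with
$$v_\ell=0,\qquad(\lambda I-A^*)v=ce_{\ell'}.\tag{13}$$
They exist only where the minor of $\lambda I-A^*$ omitting row $\ell'$ and column $\ell$ vanishes. This minor is a nonzero polynomial because $\ell,\ell'$ are adjacent. So $\lambda$ lies in a fixed set $\Lambda$ of size at most $n$. Controllability gives $(v_{\ell'},c)\ne0$. By (3), these pairs lie on a single line through the origin for each $\lambda$.

Suppose the joined graph has an eigenvector $(v,w)$ with $v_\ell=0$. Then (13) holds with $c=w_\rho-v_{\ell'}$, and
$$(\lambda I-A_\Gamma)w=-ce_\rho.$$
If $v=0$, then $c=w_\rho=0$, contrary to the choice of $\rho$. So $\lambda\in\Lambda$, and $(w_\rho,c)$ is a nonzero point of a line determined by $\lambda$.

If this line is $c=tw_\rho$, then $w$ is an eigenvector of $A_\Gamma-te_\rho e_\rho^\top$, and we apply Proposition 1(a) to that matrix with $f_0=0$. If the line is $w_\rho=0$, we apply it to $A_\Gamma$ with $f_0=e_\rho$. In both cases we take $Z=f_0^\perp$. A union bound over $\Lambda$ and all possible $\rho$ shows that, with probability $1-O(n^{-5})$, any such $w$ is a nonzero constant vector.

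The equation at any other node of $\Gamma$ then gives $\lambda=0$. But the joined graph is connected, since every component of $\mathcal G^*$ contains a leader. Its null vectors are therefore constant, which contradicts $v_\ell=0$. ∎

**Theorem 1.** For every simple undirected graph on $n$ nodes and every nonempty leader set, $d_c\ge\max\{\kappa/2,\,r_c/4\}$. Moreover:

(1) If $\alpha=0$ or $|L|\ge2$, then
$$d_c\le\kappa+O\Big(\frac n{\log^{1/3}n}\Big)\le r_c+O\Big(\frac n{\log^{1/3}n}\Big).\tag{14}$$

(2) If $\alpha=1$ and $|L|=1$, then (14) holds with an additional term $O(\Delta\log^2n)$.

(3) If $\alpha=1$ and $|L|=1$, the number of flips in (14) suffices provided that up to $\lceil n^{1/3}\rceil$ zero entries of $B$ may also be changed to $1$.

**Proof.** The lower bounds are (2). We first describe a construction for any subspace $Z$, control set $S$, and distinct nodes $\ell,\ell'$.

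Lemma 3 provides a set $Q$ of size $q=\lceil n^{1/3}\rceil$ and a control set for $A[V\setminus Q]$ of size at most $|S|+O(n^{2/3})$. Apply Lemma 1 to this submatrix until the control set has size $s_1=O(n/\log n)$. This takes at most $|S|+O(n^{2/3})$ flips. Then apply Lemma 2 until the control set $S'$ has size at most $n^{3/5}$. The number of further flips is at most
$$\sum_{s\le s_1}(n/s)^{2/3}\le3n^{2/3}s_1^{1/3}=O(n/\log^{1/3}n).$$

Now $U=S'\cup Q\cup\{\ell,\ell'\}$ satisfies $\operatorname{def}(U,Q)=0$. Apply a $(U,Q,p)$-randomization in which pairs not meeting $Q$ are flipped with probability $p=3C_0q^{-1}\log^2n$. The expected number of flips is at most $q|U|+p|U|^2=O(n^{14/15})$. By Markov's inequality, some outcome uses $O(n^{14/15})$ flips and satisfies the applicable conclusions of Proposition 1. The total cost is at most $|S|+O(n/\log^{1/3}n)$.

For (1), take $Z=\{v:v_L=0\}$ and $|S|=\kappa$. If $|L|\ge2$, choose $\ell,\ell'\in L$ and $f_0=e_\ell-e_{\ell'}$. Otherwise let $\ell$ be the leader and $f_0=e_\ell$. By Proposition 1(c), an eigenvector in $Z$ would be flat on $U$. It vanishes at $\ell$, so it would vanish on the control set $U$. Hence none exists, and the system is controllable.

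For (2), choose $g$ followers of degree at most $2\Delta$ and remove all their links. An eigenvector of the remaining graph that vanishes on their former neighbors extends by zeros to an eigenvector of $\mathcal G$. So the remaining graph needs at most $\kappa+2\Delta g$ extra leaders. Apply (1) to it with the leader $\ell$ and a temporary second leader $\ell'$. Add the link $\{\ell,\ell'\}$ if it is absent, which preserves controllability from these two nodes. Finally, apply Lemma 7 using the $g$ isolated nodes. The extra cost is $O(\Delta g+g^2)$.

For (3), let $\ell$ be the leader, and take $Z=\mathbb R^V$, $f_0=0$, and a control set of size at most $\kappa+1$. By Proposition 1(b), an eigenspace containing a nonflat vector is one-dimensional. So is an eigenspace of flat vectors, because no eigenvector vanishes on $U$. Thus the spectrum is simple.

Now take $b=e_\ell+\sum_{j\in Q}\xi_je_j$ with fair bits $\xi_j$. Each nonflat eigenvector is spread on $Q$, so it is orthogonal to $b$ with probability at most $n^{-20}$. Each flat eigenvector is a nonzero constant on $U$, so it is never orthogonal to $b$. Hence some $b$ makes $(A,b)$ controllable. ∎

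Since $\kappa\le n-|L|$, Theorem 1 shows that the bound $n-\operatorname{rank}B$ of [4] survives asymptotically when real weights are replaced by flips, subject to the qualification for one Laplacian leader.

**Corollary 1.** (i) Under adjacency dynamics with any fixed positive number of leaders, or Laplacian dynamics with any fixed number of at least two leaders, the maximum of $d_c$ over all graphs on $n$ nodes is $(1+o(1))n$.

(ii) Every graph on $n$ nodes is within $(1+o(1))n$ flips of a graph with simple adjacency spectrum. The same holds for the Laplacian spectrum. In both cases the constant $1$ is optimal.

**Proof.** The upper bounds follow from Theorem 1(1) and from the proof of Theorem 1(3), which applies to either value of $\alpha$ with $S=V$.

For the lower bounds, start from the empty graph. In a controllable graph every component contains a leader, so there are at least $n-|L|$ links. A graph with simple spectrum has pairwise nonisomorphic components. It therefore has $o(n)$ components and at least $n-o(n)$ links. ∎

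**Remark 1.** The proof of the upper bound in Theorem 1(1) uses only symmetry and the update rule (1). It remains valid if any fixed symmetric matrix is added to $A$, for example one describing heterogeneous self-loops.

## VI. An Algorithm for Sparse Networks

The error term in Theorem 1 dominates when $\kappa$ is small. For sparse graphs we can obtain a multiplicative guarantee instead. The following lemma transfers control from a large set to a smaller one.

**Lemma 8.** Suppose $\operatorname{def}(U,Q)=0$, $q=|Q|$, and $p=200q^{-1}\log n\le1/2$. Flip each pair inside $U$ independently with probability $p$. Then $Q$ becomes a control set with probability at least $1-2n^{-20}$.

**Proof.** Condition on the flips meeting $Q$ and apply Lemma 4 to $A[V\setminus Q]$. Since the defect is zero, with probability at least $1-n^{-20}$ each eigenspace of this matrix meets $Z$ in dimension at most $q/2$.

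An eigenvector $v\in Z$ of $A$ with $v_Q=0$ can be scaled so that $v_j=1$ for some $j\in U\setminus Q$. Fix $j$ and condition on all links except those between $j$ and $Q$. Let $\xi\in\{0,1\}^Q$ indicate these links, let $h$ be their number, and let $A_0$ be the matrix without them. Then
$$(\lambda I-A_0)v=\xi-\alpha he_j.$$
So $v$ is an eigenvector of $(A_0-\alpha he_je_j^\top)[V\setminus Q]=A[V\setminus Q]$. This leaves at most $(q+1)n$ pairs $(h,\lambda)$. Each pair obeying the dimension bound confines $\xi$ to a fixed subspace of dimension at most $q/2$. By (5), this has probability at most $(1-p)^{q/2}\le n^{-100}$. Summing over $j$, $h$ and $\lambda$ completes the proof. ∎

Suppose first that $\alpha=0$ or $|L|\ge2$, and choose $Z,\ell,\ell',f_0$ as in the proof of Theorem 1(1). Put $q_0=\lceil6C_0\log^2n\rceil$. Call a node *fresh* if its degree is at most $2\Delta$, it differs from $\ell,\ell'$, and it has not yet belonged to any set $S$ or $U$. Write $\mathcal N(Q)$ for the set of neighbors of $Q$.

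**Algorithm 1** (input: a graph and a control set $S$)

1. If the system is controllable, stop. If $|S|>n/20$, replace the graph by a path starting at a leader, and stop.
2. While $|S|>2\Delta q_0$:
   - Choose a set $Q$ of $q=\lfloor|S|/(2\Delta)\rfloor$ fresh nodes, and put $U=S\cup Q\cup\mathcal N(Q)$.
   - Flip each pair inside $U$ with probability $200q^{-1}\log n$, and set $S\leftarrow Q$.
3. Choose a set $Q$ of $q_0$ fresh nodes, and put $U=S\cup Q\cup\mathcal N(Q)\cup\{\ell,\ell'\}$. Flip each pair inside $U$ with probability $1/2$.

**Theorem 2.** For both dynamics, every simple undirected graph, and every nonempty leader set,
$$d_c=O(\Delta\kappa\log n+\Delta^2\log^4n).$$
Moreover, a randomized polynomial-time algorithm achieves controllability with probability $1-O(1/n)$, using $O(\Delta d_c\log^2n+\Delta^2\log^4n)$ flips in expectation. It leaves $B$ unchanged.

**Proof.** Let $s$ be the initial size of $S$. The replacement in Step 1 costs $O(\Delta n)=O(\Delta s)$ flips.

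Otherwise $s\le n/20$. Each round of Step 2 has $|U|\le3|S|$ and at least halves $|S|$, so these rounds use at most $6s$ nodes. At least $n/2$ nodes initially have degree at most $2\Delta$, and unused nodes keep their degrees. Thus enough fresh nodes are always available.

A vector vanishing on $Q\cup\mathcal N(Q)$ has zero residual on $Q$. Since $S$ is a control set, it follows that $\operatorname{def}(U,Q)=0$ in Steps 2 and 3. Lemma 8 shows that $S$ remains a control set after each round, with the stated probability. Proposition 1(c) then gives controllability after Step 3, as in Theorem 1(1).

A round makes $O(|S|^2q^{-1}\log n)=O(\Delta|S|\log n)$ flips in expectation. Step 3 makes $O(\Delta^2\log^4n)$ flips. The expected total is
$$O(\Delta s\log n+\Delta^2\log^4n).\tag{15}$$

For $\alpha=1$ and $|L|=1$, use the reduction in the proof of Theorem 1(2), and find $\rho$ by testing all $g$ candidates. This increases $s$ by $O(\Delta\log^2n)$ and adds $O(\Delta g+g^2)$ flips. Both costs are absorbed in (15).

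Taking $s=\kappa$ proves the first claim. For the second, note that the rank of the controllability matrix is the dimension of a sum of subspaces, one for each leader. It is therefore a nondecreasing, submodular, integer-valued function of the leader set, bounded by $n$. By Wolsey's theorem [16], greedily adding leaders until this function reaches its maximum uses at most $1+\log n$ times the optimal number; see also [5]. So we can find in polynomial time a control set with $s\le(1+\log n)\kappa\le2(1+\log n)d_c$. ∎

## VII. Typical Examples

**Example 1 (failure of genericity).** Take a path on three nodes whose middle node is the leader. Under either dynamics, a generic change of one zero entry of $B$ gives controllability, so $\kappa=r_c=1$. One flip produces either a triangle or an isolated follower, and both are uncontrollable. Two flips produce a path starting at the leader. Hence $d_c=2$, and the error term in (14) cannot simply be deleted.

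**Example 2 (circulant networks).** Take any circulant graph with Laplacian dynamics and two consecutive leaders. Let $m$ be its largest eigenvalue multiplicity. Over $\mathbb C$, each eigenspace is spanned by at most $m$ Fourier vectors. By the Vandermonde determinant, no eigenvector vanishes on $m$ consecutive nodes, so $\kappa\le m$.

On the other hand, a Laplacian flip has rank one, and a system controllable from two leaders has multiplicities at most $2$. So $d_c\ge m-2$. Theorem 1 therefore gives $d_c=m+o(n)$. For instance, the Paley graph of prime order $n$ has about $n^2/4$ links and $m=(n-1)/2$, so $d_c=(\frac12+o(1))n$.

## VIII. Conclusions

We have shown that, in unweighted undirected networks, switching links on and off achieves controllability at a cost exceeding that of real-valued perturbations by only $o(n)$. This holds for adjacency dynamics and for Laplacian dynamics with at least two leaders. For one Laplacian leader, it holds when the average degree is $o(n/\log^2n)$ or when input links may be added. We have also given a polylogarithmic approximation algorithm for networks of bounded average degree.

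The results are asymptotic, the constants are large, and any pair of nodes must be available for editing. It remains open whether the extra term for one Laplacian leader can be removed in dense graphs, how small the error in (14) can be made, and whether analogous bounds hold for directed networks.
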